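# A Short Proof of the NEWTRON Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Hazan and Kale's regret bound for NEWTRON, their algorithm for adversarial multiclass prediction with bandit feedback. The proof applies to the unmodified algorithm, covers the whole original range of parameters, and gives explicit constants. It rests on two scalar facts: the exponential function is $\delta$-strongly convex wherever it is at least $\delta$, and $\cosh s\le e^{s^2/2}$. It never differentiates the log-loss, and it uses no eigenvalues, matrix inverses, determinants or previously known regret bounds.

## 1 Introduction

In bandit multiclass prediction, a learner guesses the label of each example and is told only whether the guess was right. Kakade et al. [KSST08] introduced the problem and obtained an $O(T^{2/3})$ bound with an efficient algorithm. Abernethy and Rakhlin [AR09] asked for $O(\sqrt T)$ and proposed a log-loss with a parameter $\alpha$. Hazan and Kale [HK11] designed NEWTRON for this loss. Their main result, [HK11, Theorem 4], gives regret $O(\log T)$ for fixed $\alpha$.

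Later work [BOZ17, FKL+18, Hoe20, AKZ22] obtains $\tilde O(\sqrt T)$ mistake bounds relative to a surrogate loss. Those results concern other algorithms, and we know of no second proof of the NEWTRON theorem.

The original proof has two parts. The first compares the log-loss with a random quadratic cost. It computes the gradient and Hessian of the loss as Kronecker products, bounds the least nonzero eigenvalue of a weighted Laplacian, and compares the Hessian with a second-moment matrix in the semidefinite order. The second part imports the regret bound for Follow-The-Approximate-Leader (FTAL) from [HAK07]. This part has cleaner modern treatments [HEK18, Ora19]. They bound the regret by a sum of inverse-matrix norms $g_t^\top A_t^{-1}g_t$ and then apply a separate log-determinant lemma.

We replace both parts. For the first, we write the quadratic cost in terms of the log-ratios of two probability vectors. The required curvature then comes from summing one scalar inequality over the labels. For the second, we reflect a Gaussian integral through the origin, which bounds the cost of a round in one line. The entire proof consists of the Analysis in Section 3 and Appendix A.1.

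The algorithm and the division into two parts are due to [HK11], and the tools have precedents as well.

- Inequality (5) bounds a distance between log-probabilities by a KL divergence. Bounds of this type appear in [NMG+26, Appendix E].
- Telescoping the minimum values of the cumulative costs is standard [Ora19].
- The Gaussian view of online Newton methods is developed in [EK16, HEK18].
- Combining symmetry with $\cosh s\le e^{s^2/2}$ is familiar from self-normalized martingale inequalities [dlP99].
- The logarithm of our integral is, up to constants, the log-determinant potential of [HAK07]. The saving lies in how its increments are bounded.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $e_i$ for the standard basis vectors of $\mathbb R^k$, $\mathbf 1$ for their sum, and $\mathbb I[\cdot]$ for an indicator. Matrices in $\mathbb R^{k\times n}$ are also treated as vectors in $\mathbb R^{kn}$, with inner product $V\cdot W$ and Euclidean norm $\|W\|$. Logarithms are natural.

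### 2.2 Problem setup

There are $k\ge2$ labels and $T\ge2$ rounds. Fix constants $R,D>0$ and a set $\mathcal X\subseteq\mathbb R^n$ of vectors of norm at most $R$. Let $\mathcal K=\{W\in\mathbb R^{k\times n}:\|W\|\le D\}$.

In round $t$ an adversary chooses $(x_t,y_t)\in\mathcal X\times[k]$, possibly depending on earlier rounds. The learner sees $x_t$, guesses $\hat y_t$, and observes $\mathbb I[\hat y_t=y_t]$. For $\alpha>0$, the label distribution and the log-loss of a matrix $W$ are

$$P(W,x)_i=\frac{\exp(\alpha (Wx)_i)}{\sum_j\exp(\alpha (Wx)_j)},\qquad \ell_t(W)=-\frac1\alpha\log P(W,x_t)_{y_t}.$$

Thus $\ell_t\ge0$ and $\ell_t(0)=(\log k)/\alpha$. Let $\delta$ be the infimum of $P(W,x)_i$ over $W\in\mathcal K$, $x\in\mathcal X$ and $i\in[k]$. Since $|(Wx)_i|\le RD$, we have $\delta\ge e^{-2\alpha RD}/k$.

### 2.3 The FTAL lemma

The following deterministic statement is proved from scratch in Appendix A.1.

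**Lemma 1.** *Let $d,T\ge2$ and $\lambda>0$, and let $\mathcal K\subset\mathbb R^d$ be the ball of radius $D$ about the origin. Put $F_t(w)=\frac1{2D}\|w\|^2+\sum_{\tau=1}^t f_\tau(w)$, where*

$$f_t(w)=g_t\cdot(w-w_t)+\frac{\lambda_t}{2}\big(g_t\cdot(w-w_t)\big)^2,\qquad w_t=\arg\min_{w\in\mathcal K}F_{t-1}(w).$$

*If $\lambda_t\ge\lambda$ and $\lambda\|g_t\|\le\frac1{4D}$ for all $t$, then every $w^*\in\mathcal K$ satisfies*

$$-\sum_{t=1}^T f_t(w^*)\le\frac d\lambda\log T+\frac D2 .$$

## 3 The NEWTRON algorithm

We recall the algorithm of [HK11]. Formula (1) combines the two cases of their gradient estimator, which they denote by $\tilde\nabla_t$.

**Algorithm 1** (NEWTRON, with parameters $\beta,\gamma$). Start from $W'_1=0$. In round $t$:

1. Let $p_t=P(W'_t,x_t)$ and $p'_t=(1-\gamma)p_t+\frac\gamma k\mathbf 1$.
2. Play $W_t=0$ with probability $\gamma$ and $W_t=W'_t$ otherwise. Draw $\hat y_t$ from $P(W_t,x_t)$, so that its overall distribution is $p'_t$.
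3. Set $\kappa_t=p'_t(\hat y_t)$ if the guess is right and $\kappa_t=1$ if it is wrong. Define
$$G_t=\frac{p_t(\hat y_t)-\mathbb I[\hat y_t=y_t]}{p'_t(\hat y_t)}\Big(e_{\hat y_t}-\frac1k\mathbf 1\Big)x_t^\top,\tag{1}$$
$$f_t(W)=G_t\cdot(W-W'_t)+\frac{\kappa_t\beta}2\big(G_t\cdot(W-W'_t)\big)^2 .$$
4. Let $W'_{t+1}$ minimize $\frac1{2D}\|W\|^2+\sum_{\tau=1}^t f_\tau(W)$ over $\mathcal K$.

**Statement of the main theorem.**

**Theorem 2.** *Let $0\le\gamma\le\frac12$, $\eta\ge0$ and $0<\beta\le\min\{\frac{\alpha\delta}2+\eta,\frac1{4RD}\}$. Put $\nu=\max\{\frac\delta2,\frac\gamma k\}$. For every fixed $W^*\in\mathcal K$, NEWTRON satisfies*

$$\mathbb E\sum_{t=1}^T\big[\ell_t(W_t)-\ell_t(W^*)\big]\le\frac{kn}{\nu\beta}\log T+\Big(\frac{\gamma\log k}\alpha+4\eta R^2D^2\Big)T+\frac D2 .$$

Tuning the parameters, as we do in Appendix A.2, recovers the rates of [HK11, Corollary 5].

**Corollary 3.** *Let $c=4k^3n$. For every $\alpha>0$, some choice of $\beta$ and $\gamma$ gives expected regret at most*

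$$\min\Big\{c\,\frac{e^{4\alpha RD}}\alpha\log T,\ \ 6cRD\,T^{2/3}\Big\}+\frac D2 .$$

**Comparison with the original bound.** Theorem 4 of [HK11] takes $\eta=\frac{\gamma\log k}{20\alpha R^2D^2}$ and imposes the stronger condition $\beta\le\min\{\frac{\alpha\delta}{10}+\eta,\frac1{4RD}\}$. For these parameters Theorem 2 gives

$$\frac{kn}{\nu\beta}\log T+\frac65\cdot\frac{\gamma\log k}\alpha T+\frac D2\;=\;O\Big(\frac{kn}{\nu\beta}\log T+\frac{\gamma\log k}\alpha T\Big),$$

which is their bound. The constant $D/2$ is the cost of the regularizer, which their proof also absorbs into the $O(\cdot)$.

**Analysis.** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $(x_t,y_t)$.

*Proof of Theorem 2.* Every coordinate of $p'_t$ is at least $\frac\delta2+\frac\gamma k\ge\nu$. Hence $\kappa_t\ge\nu$. Since $\|e_i-\frac1k\mathbf 1\|\le1$, we also have $\|G_t\|\le R/\nu$, and so $\nu\beta\|G_t\|\le\beta R\le\frac1{4D}$. Lemma 1, with $d=kn$, $\lambda=\nu\beta$ and $\lambda_t=\kappa_t\beta$, therefore shows that on every run

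$$-\sum_{t=1}^T f_t(W^*)\le\frac{kn}{\nu\beta}\log T+\frac D2 .\tag{2}$$

By step 2 of the algorithm, $\mathbb E_t[\ell_t(W_t)]\le\ell_t(W'_t)+\frac{\gamma\log k}\alpha$. Together with Lemma 4 below, this gives

$$\mathbb E_t[\ell_t(W_t)]-\ell_t(W^*)\le-\mathbb E_t[f_t(W^*)]+\frac{\gamma\log k}\alpha+4\eta R^2D^2 .\tag{3}$$

Sum (3) over $t$, take expectations, and apply (2). ∎

It remains to compare the quadratic cost with the log-loss in a single round.

**Lemma 4.** *Under the hypotheses of Theorem 2,*

$$\mathbb E_t[f_t(W^*)]\le\ell_t(W^*)-\ell_t(W'_t)+4\eta R^2D^2 .$$

*Proof.* Drop the index $t$ and write coordinates as subscripts. Let $q=P(W^*,x)$ and $u_i=\frac1\alpha\log(q_i/p_i)$, so that $\ell(W^*)-\ell(W')=-u_y$.

By the definition of $P$, the vectors $u$ and $(W^*-W')x$ differ by a multiple of $\mathbf 1$. They thus have the same orthogonal projection $z$ onto $\mathbf 1^\perp$. In particular, $\|z\|\le\|u\|$ and $\|z\|\le2RD$.

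With probability $p'_i$ the guess is $i$, and then (1) gives $G\cdot(W^*-W')=(p_i-\mathbb I[i=y])\,z_i/p'_i$. Therefore

$$\begin{aligned}\mathbb E_t[f(W^*)]&=(p-e_y)\cdot z+\frac\beta2\Big[(1-p_y)^2z_y^2+\sum_{i\ne y}\frac{p_i^2}{p'_i}z_i^2\Big]\\&\le p\cdot u-u_y+\beta\|z\|^2,\end{aligned}\tag{4}$$

where we used $(p-e_y)\cdot\mathbf 1=0$ and $p'_i\ge p_i/2$.

On $[\log\delta,\infty)$ the exponential function has second derivative at least $\delta$. Expanding it at $\log p_i$ and evaluating at $\log q_i$ gives

$$q_i\ge p_i+\alpha p_iu_i+\frac\delta2\alpha^2u_i^2 .$$

Both $p$ and $q$ sum to $1$, so summing over $i$ yields

$$p\cdot u\le-\frac{\alpha\delta}2\|u\|^2\le-\frac{\alpha\delta}2\|z\|^2 .\tag{5}$$

Substituting (5) into (4), we get $\mathbb E_t[f(W^*)]\le-u_y+\eta\|z\|^2\le-u_y+4\eta R^2D^2$. ∎

## 4 Future Work

Like the original proof, this one does not cover PNEWTRON, the faster diagonal variant tested in [HK11]. Step (7) below needs the full square $(a_t\cdot h)^2$, including the cross terms that PNEWTRON discards. It would be interesting to know which cheaper quadratic forms admit an equally short analysis.

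## A Deferred proofs

### A.1 Proof of Lemma 1

Let $a_t=\lambda g_t$ and $m_t=\min_{\mathcal K}F_t$, so that $m_0=0$. Define

$$Q_t(h)=\frac{\|h\|^2}{8D^2T}+\frac12\sum_{\tau=1}^t(a_\tau\cdot h)^2,\qquad V_t=\int_{\mathbb R^d}e^{-Q_t(h)}\,dh,\qquad \mu_t=\min_{h\in\mathbb R^d}\{Q_t(h)+a_t\cdot h\}.$$

Put $\Delta=w_{t+1}-w_t$. Expanding the quadratic $F_t=F_{t-1}+f_t$ at $w_t$ gives

$$m_t-m_{t-1}=\nabla F_{t-1}(w_t)\cdot\Delta+\frac{\|\Delta\|^2}{2D}+g_t\cdot\Delta+\frac12\sum_{\tau=1}^t\lambda_\tau(g_\tau\cdot\Delta)^2 .$$

The first term on the right is nonnegative because $w_t$ minimizes $F_{t-1}$ over the convex set $\mathcal K$. Drop the first two terms, multiply by $\lambda$, and use $\lambda_\tau\ge\lambda$ and $\|\Delta\|\le2D$:

$$\lambda(m_t-m_{t-1})\ge a_t\cdot\Delta+Q_t(\Delta)-\frac1{2T}\ge\mu_t-\frac1{2T}.\tag{6}$$

The main step is

$$e^{-\mu_t}V_t=\int e^{-Q_t(h)-a_t\cdot h}\,dh=\int e^{-Q_t(h)}\cosh(a_t\cdot h)\,dh\le V_{t-1}.\tag{7}$$

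The first equality completes the square: $Q_t(h)+a_t\cdot h$ is $\mu_t$ plus a translate of $Q_t$. The second averages the integrand over $h$ and $-h$. The inequality is $\cosh s\le e^{s^2/2}$.

Since $\|a_t\|\le\frac1{4D}$ and $T\ge2$, we have $Q_T\le(1+\frac{T^2}4)Q_0\le\frac{T^2}2Q_0$. Rescaling $h$ gives $V_T\ge(\sqrt2/T)^dV_0\ge2T^{-d}V_0$. Now sum (6) over $t$, using $-\mu_t\le\log(V_{t-1}/V_t)$ from (7):

$$-\lambda m_T\le\frac12+\log\frac{V_0}{V_T}\le\frac12-\log2+d\log T\le d\log T .$$

Finally, $-\sum_t f_t(w^*)=\frac1{2D}\|w^*\|^2-F_T(w^*)\le\frac D2-m_T$. ∎

### A.2 Proof of Corollary 3

It suffices to attain each term of the minimum separately. We omit the common term $D/2$. Put $s=\alpha RD$ and $\delta_0=e^{-2s}/k\le\delta$.

Take $\gamma=\eta=0$ and $\beta=\alpha\delta_0/2$. This is admissible because $\beta RD=se^{-2s}/(2k)\le\frac14$. As $\nu\ge\delta_0/2$, Theorem 2 gives the first term,

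$$c\,\frac{e^{4s}}\alpha\log T=cRD\,\frac{e^{4s}}s\log T .$$

If $\frac14\le s\le\frac16\log T$, this is also at most $6cRD\,T^{2/3}$, since $e^{4s}/s$ increases for $s\ge\frac14$.

For the other values of $s$, take $\beta=\eta=T^{-1/3}/(4RD)$, so that $4\eta R^2D^2T=RD\,T^{2/3}$.

- If $s>\frac16\log T$, take $\gamma=\frac13T^{-1/3}\log T\le1/e$. Using $\nu\ge\gamma/k$, Theorem 2 gives at most $(12k^2n+2\log k+1)RD\,T^{2/3}$.
- If $s<\frac14$, take $\gamma=0$. Using $\nu\ge\frac1{4k}$ and $\log T\le2T^{1/3}$, Theorem 2 gives at most $(32k^2n+1)RD\,T^{2/3}$.

Both coefficients are at most $24k^3n=6c$, because $k\ge2$. ∎
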